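\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Capacity}{\mathcal{C}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\snr}{\mathit{snr}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\head}[1]{\par\vspace{0.15cm}\noindent{\bf #1}\ }
\newcommand{\pf}{\par\vspace{0.1cm}\noindent{\em Proof:}\ }
\newcommand{\done}{\hfill$\square$\par\vspace{0.15cm}}

\begin{document}

\title{A Short Reliability Proof for Adaptive Successive Decoding with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the reliability theorem of Barron and Joseph for fast decoding of sparse superposition codes. The code is theirs. The decoder is theirs with one repair: its combining weights are computed from the amounts decoded so far. The chi-square term of their probability bound is removed, at the price of evaluating the update function at codelength $n-m$ when there are $m$ steps. For fixed signal-to-noise ratio, large section size $B$, and a number of sections $L$ at least a constant times $(\log B)^3$, the gap from capacity is $O(\log\log B/\log B)$ and the fraction of section mistakes is $O(1/\log B)$, except with probability exponentially small in $L/(\log B)^2$.
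\end{abstract}

\section{Introduction}

Barron and Joseph \cite{BJ} showed that sparse superposition codes can be decoded quickly and reliably at every rate below the capacity of the Gaussian channel. Here their finite-length theorem and their near-capacity rates are derived from four short lemmas.

The dictionary is an $n\times N$ matrix $X$ of independent standard normal entries. Its columns $X_j$, called terms, form $L$ sections of size $B$, a power of $2$. A message picks one term from each section. The coefficient $\beta_j$ is $\sqrt{P_j}$ for a term that is sent and $0$ otherwise, where $P_j=P_{(\ell)}>0$ in section $\ell$ and $\sum_\ell P_{(\ell)}=P$. The codeword $X\beta$ thus has expected power $P$. The receiver sees $Y=X\beta+\varepsilon$, with independent noise $\varepsilon\sim N(0,\sigma^2I)$. Logarithms are natural, the rate is $R=(L\log B)/n$, and
$$\snr=P/\sigma^2,\qquad \Capacity=\tfrac12\log(1+\snr),\qquad \nu=P/(P+\sigma^2)=1-e^{-2\Capacity}.$$
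Probabilities are over the dictionary and the noise, and all bounds hold for each message.

Term $j$ in section $\ell$ has weight $\pi_j=\pi_{(\ell)}=P_{(\ell)}/P$, and $L_\pi=1/\max_\ell\pi_{(\ell)}$. The decoder accepts terms in $m$ steps, by comparing statistics with a threshold $\tau$. Its \emph{weighted fraction of mistakes} is the weight of the terms sent but not accepted, plus the weight of the false alarms, which are the terms accepted but not sent.

The findings are as follows. Progress is governed by an explicit update function $g$. For any power allocation and any detection targets $q_1,\ldots,q_m$ that $g$ permits, Theorem 5 bounds the weighted fraction of mistakes by $mf+1-q_m$, where $f$ is the false alarm allowance per step. The exceptional probability is that of \cite[Theorem 3]{BJ} without its chi-square term. Corollary 6 applies this to the leveled power allocation. For fixed $\snr$, large $B$, and $L$ at least a constant times $(\log B)^3$, it gives the gap, mistake rate and exponent quoted in the abstract, which are the orders established in \cite{BJ}. When $L\le B$, an outer Reed--Solomon code removes the remaining mistakes.

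There are two differences from the statement printed in \cite{BJ}, both examined at the end of Section III. First, the combining weights there are fixed in advance. Such weights can fail when decoding runs ahead of schedule, so some repair is needed, and the journal version \cite{JB} also modifies the decoder. Second, the update function there subtracts a small constant $h>0$ from each mean, whereas ours replaces $n$ by $n-m$. Our bound implies the printed one when $h\ge m\sqrt{\snr/(nL_\pi)}$. It does so for every $h>0$ when $m\ge2$ and $L_\pi\ge4m^2\snr/\log B$.

Three observations shorten the analysis. The first is that each combining weight need only be known before the statistic it multiplies is revealed. Weights of this kind can follow the decoder's actual progress, and the separation they produce is bounded by one telescoping sum. The second is that the chi variable in each statistic, once centered, can be counted as part of the noise. It is then covered at no extra cost by a density comparison that is needed anyway. The third is that pairing a normal variable with its negative bounds $g$ for the leveled allocation, without evaluating an integral formula for $g$ or studying its shape.

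The closest earlier work is \cite{JB}. It keeps deterministic weights by pacing the decoder, that is, by holding back terms so that the amount accepted follows a schedule. It reaches a gap of order $1/\sqrt{\log B}$, and for the more involved leveled allocation it refers to \cite{BJlong,Joseph}. As reported in \cite{JB}, the manuscript \cite{BJlong} avoids pacing through bounds that are uniform over weight vectors. Neither device is needed here. From Barron and Joseph we take the orthogonalized statistics, the function $g$, the idea of comparison with independent normals at a cost $e^{\Capacity}$ per step, the bound for weighted Bernoulli sums, and the leveled allocation, in whose analysis they also use an approximate symmetry.

Soft decision decoders were studied by Barron and Cho \cite{BC,CB}; see also \cite{VTB}. Treating the noise as an extra column and orthogonalizing the coefficient vectors, as in the first part of the proof of Lemma 1, follows their work. The same Gaussian conditioning underlies the analysis of approximate message passing \cite{Bolthausen,BM}. That decoder also achieves capacity \cite{RGV}, and its finite-length analysis in \cite{RV} requires a gap of order at least $\sqrt{\log\log B/\log B}$. Sub-Gaussianity of norms is used for source coding with these dictionaries in \cite{ReV}.

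\section{The Decoder}

The parameters are a threshold $\tau>0$, a number of steps $m<n$, an allowance $f>0$, and targets $q_1,\ldots,q_m$ in $(0,1)$. The target $q_k$ refers to the total weight of correct detections in the first $k$ steps. Discounted for false alarms, the targets become
$$x_0=0,\qquad x_k=\frac{q_k^2}{q_k+kf}.$$

\head{First Step:} Let $J_0$ be the set of all terms. Put $\xi_0=Y/\|Y\|$ and $\Zcal_{0,j}=X_j^T\xi_0$. Accept the set $\dec_1=\{j:\Zcal_{0,j}\ge\tau\}$.

\head{Later Steps:} Suppose that step $k<m$ has accepted a set $\dec_k$ of weight $d_k$, leaving $J_k=J_{k-1}\setminus\dec_k$. Form
$$F_k=\sum_{j\in\dec_k}\sqrt{P_j}\,X_j.$$
If $\dec_k$ is empty, let $F_k$ instead be the $k$th of $m$ spare independent $N(0,I)$ vectors, drawn with the dictionary and never sent. Let $\xi_k$ be the part of $-F_k$ orthogonal to $\xi_0,\ldots,\xi_{k-1}$, scaled to unit length. For $j\in J_k$ compute
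$$\Zcal_{k,j}=X_j^T\xi_k,\qquad \Zcal^{comb}_{k,j}=\sum_{i=0}^k\lambda_{k,i}\,\Zcal_{i,j}.$$
Step $k+1$ accepts $\dec_{k+1}=\{j\in J_k:\Zcal^{comb}_{k,j}\ge\tau\}$. It takes $O(nN+k(n+N))$ arithmetic operations. The first step is the case $k=0$, with $\lambda_{0,0}=1$.

\head{The Combining Weights:} Fix $k\ge1$ and put $Q=q_k+kf$ and $\rho=q_k/Q$. Track the accepted weight, capped at $Q$, and assign any shortfall to the last step:
$$t_0=0,\qquad t_i=\min\{d_1+\cdots+d_i,\,Q\}\quad(0<i<k),\qquad t_k=Q.$$
The numbers $z_i=1-\nu\rho^2t_i$ descend from $z_0=1$ to $z_k=1-\nu x_k$. Define
$$\lambda_{k,0}=\sqrt{z_k},\qquad \lambda_{k,i}=\sqrt{z_k\Big(\frac1{z_i}-\frac1{z_{i-1}}\Big)}\quad(1\le i\le k).$$
Their squares sum to $1$. Since $z_k$ is not random, $\lambda_{k,i}$ depends only on $d_1,\ldots,d_i$, which are known before any $\Zcal_{i,j}$ is computed.

\head{Output:} After step $m$, a section with exactly one accepted term is decoded as that term, and other sections are decoded arbitrarily. A wrongly decoded section $\ell$ contributes at least $\pi_{(\ell)}$ to the weighted fraction of mistakes.

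\section{Reliability}

Write $\Phi$ for the standard normal distribution function and $\phi$ for the standard normal density in any dimension. The update function on $[0,1]$ and the nominal false alarm rate are
$$g(x)=\sum_{\ell=1}^L\pi_{(\ell)}\,\Phi\big(\mu_\ell(x)-\tau\big),\qquad \mu_\ell(x)=\sqrt{\frac{(n-m)\,\nu\,\pi_{(\ell)}}{1-\nu x}},\qquad f^*=\frac{B\,\phi(\tau)}{\tau}.$$

Fix the message and put $b=\beta/\sqrt{P+\sigma^2}$, so that $b_j=\sqrt{\nu\pi_j}$ for the terms sent. Split $d_i=\hat q_i+\hat f_i$ into the weights of the correct detections and the false alarms of step $i$. Set
$$y_i=1-\nu\sum_{l=1}^i\frac{\hat q_l^{\,2}}{d_l},\qquad a_0=1,\qquad a_i=\sqrt{\frac1{y_i}-\frac1{y_{i-1}}}\quad(i\ge1).$$
Here and below a ratio with denominator $d_l=0$ is read as $0$. Note that $y_0=1$ and $y_i\ge1-\nu$.

Two textbook facts about a standard normal vector are used.

\emph{Conditioning.} Suppose the vector is observed through finitely many linear maps, each chosen from the earlier observations. Given the observations, its projection on the common kernel of the maps is standard normal on that subspace. This follows by induction from the independence of orthogonal projections.

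\emph{Concentration.} Any $1$-Lipschitz function $\chi$ of the vector satisfies
\begin{equation}\label{eq:subg}
\E\,e^{t(\chi-\E\chi)}\le e^{t^2/2}\qquad\text{for all real }t,
\end{equation}
and hence has variance at most $1$ \cite[Theorem 5.5]{BLM}. In particular, the mean $\kappa_i$ of the norm in dimension $n-i$ satisfies $\kappa_i^2\ge n-i-1\ge n-m$ for $i<m$.

\head{Lemma 1:} There are random vectors $W_0,\ldots,W_{m-1}$ in $\mathbb R^N$ and increasing $\sigma$-fields $\Fcal_i$, with $\Fcal_i$ determining $\dec_1,\ldots,\dec_i$ and $W_0,\ldots,W_{i-1}$, such that
\begin{equation}\label{eq:rep}
\Zcal_{i,j}=\kappa_i\,a_i\,b_j+W_{i,j}\qquad(j\in J_i).
\end{equation}
Given $\Fcal_i$, the density of $W_i$ is at most $e^{\Capacity}\phi$, and its coordinates for the terms not sent are independent standard normal.

\pf Append $\varepsilon/\sigma$ and the spare vectors to $X$ as further columns, obtaining a standard normal matrix $A$. Let $v_0$ be the unit vector that extends $b$ by $\sqrt{1-\nu}$ in the noise coordinate and by zeros. For $i\ge1$ let $v_i$ have entries $-\sqrt{\nu\pi_j}$ on $\dec_i$ and zeros elsewhere; if $\dec_i$ is empty, give it a single entry $-1$ at the $i$th spare column. Then $Av_0,Av_1,\ldots$ are positive multiples of $Y,-F_1,\ldots$. Let $u_0,u_1,\ldots$ be the Gram--Schmidt orthonormalization of $v_0,v_1,\ldots$, and let $\Pi_i$ project on the span of $u_0,\ldots,u_i$, with $\Pi_{-1}=0$. Orthonormalizing $Au_0,Au_1,\ldots$ produces $\xi_0,\xi_1,\ldots$.

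Define $W_i$ by (\ref{eq:rep}) on $J_i$, and by fresh independent standard normals off $J_i$. Let $\Fcal_i$ be generated by $Au_l$, $A^T\xi_l$ and $W_l$ for $l<i$. It determines $\dec_1,\ldots,\dec_i$, and hence $u_i$. Condition on $\Fcal_i$. The block of $A$ from $\{u_l:l<i\}^\perp$ to $\{\xi_l:l<i\}^\perp$ is then standard normal. It maps $u_i$ to $\chi\xi_i$, where $\chi$ is the norm of a standard normal vector in dimension $n-i$, and its action orthogonal to $u_i$ is independent of this image. Also $\xi_i^TAu_l=0$ for $l<i$. Therefore
\begin{equation}\label{eq:chi}
A^T\xi_i=\chi\,u_i+G,\qquad G\sim N(0,I-\Pi_i)\ \text{independent of }\chi.
\end{equation}

We next restrict (\ref{eq:chi}) to $J_i$. The vectors $v_1,\ldots,v_i$ have disjoint supports and vanish on $J_i$. So the part $r_i$ of $v_0$ orthogonal to them has $\|r_i\|^2=y_i$, and it agrees with $v_0$ on $J_i$ and in the noise coordinate. Hence $\Pi_i$ equals $bb^T/y_i$ on $J_i\times J_i$. From $u_iu_i^T=\Pi_i-\Pi_{i-1}$ we get $u_i=a_ib$ on $J_i$. The sign is right because, for $i\ge1$, the vector $u_i$ is a positive multiple of $v_i+(\nu\hat q_i/y_{i-1})\,r_{i-1}$.

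With all vectors now restricted to $J_i$, this says that $W_i=Uu_i+G$, where $U=\chi-\kappa_i$ and $G$ has covariance $\Sigma=I-bb^T/y_i$. The claim about the terms not sent follows, since $b$ vanishes there. Moreover,
$$\det\Sigma=\frac{y_i-\|b\|^2}{y_i}\ge1-\nu=e^{-2\Capacity},\qquad \Sigma+u_iu_i^T\preceq I.$$
The first bound uses $\|b\|^2+1-\nu\le\|r_i\|^2=y_i\le1$. The second holds because $\Sigma+u_iu_i^T$ is a diagonal block of $I-\Pi_{i-1}$. Apply the inequality $s^T\Sigma^{-1}s\ge2w^Ts-w^T\Sigma w$ with $s=w-Uu_i$, and then (\ref{eq:subg}):
$$\E\,e^{-(w-Uu_i)^T\Sigma^{-1}(w-Uu_i)/2}\le e^{-\|w\|^2+w^T\Sigma w/2}\,\E\,e^{Uw^Tu_i}\le e^{-\|w\|^2/2}.$$
Thus the density of $W_i$ at $w$ is at most $(\det\Sigma)^{-1/2}\phi(w)\le e^{\Capacity}\phi(w)$. The fresh coordinates off $J_i$ preserve both claims. \done

Put $V_k=\sum_{i=0}^k\lambda_{k,i}W_i$. By (\ref{eq:rep}),
\begin{equation}\label{eq:comb}
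\Zcal^{comb}_{k,j}=V_{k,j}+b_j\sum_{i=0}^k\kappa_i\lambda_{k,i}a_i\qquad(j\in J_k).
\end{equation}
The next two lemmas treat the noise and the shift in this formula. The first is the replacement argument familiar from martingale central limit theory.

\head{Lemma 2:} For $0\le k<m$, the law of $V_k$ is at most $e^{\Capacity(k+1)}$ times the law $N(0,I)$. Its coordinates for the terms not sent are independent standard normal.

\pf Take $Z\sim N(0,I)$ independent of everything else, and set
$$H_i=\sum_{l<i}\lambda_{k,l}W_l+\Big(1-\sum_{l<i}\lambda_{k,l}^2\Big)^{1/2}Z,$$
so that $H_0=Z$ and $H_{k+1}=V_k$. Given $\Fcal_i$, only $W_i$ and $Z$ are random in $H_{i+1}$. Replacing $W_i$ by an independent $N(0,I)$ vector turns the conditional law of $H_{i+1}$ into that of $H_i$. By Lemma 1, $\PP(H_{i+1}\in E)\le e^{\Capacity}\,\PP(H_i\in E)$ for every Borel set $E$, and on the terms not sent the two laws coincide. Iterate over $i$. \done

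\head{Lemma 3:} If $k=0$, or if $\hat q_1+\cdots+\hat q_k\ge q_k$ and $\hat f_1+\cdots+\hat f_k\le kf$, then
$$\sum_{i=0}^k\lambda_{k,i}\,a_i\ge\frac1{\sqrt{1-\nu x_k}}.$$

\pf For $k=0$ both sides are $1$. For $k\ge1$ put $e_i=t_i-t_{i-1}$ and $\theta_i=\hat q_i\sqrt{e_i/d_i}$. If $d_1+\cdots+d_k\le Q$, then every $e_i\ge d_i$, so $\theta_i\ge\hat q_i$. Otherwise every $e_i\le d_i$, so $\theta_i\ge\hat q_ie_i/d_i\ge e_i-\hat f_i$, where the $e_i$ sum to $q_k+kf$. In both cases $\theta_1+\cdots+\theta_k\ge q_k$.

Let $s_i=1-\nu\rho(\theta_1+\cdots+\theta_i)$, so that $s_k\le1-\nu\rho q_k=z_k$. The sequences $y_i$, $z_i$ and $s_i$ all start at $1$, and their decrements are $\nu\hat q_i^{\,2}/d_i$, $\nu\rho^2e_i$ and $\nu\rho\theta_i$. The third decrement is the geometric mean of the other two, hence at most their average. Thus $s_i\ge(y_i+z_i)/2\ge\sqrt{y_iz_i}>0$, and for $i\ge1$,
$$\lambda_{k,i}\,a_i=\sqrt{z_k}\;\frac{s_{i-1}-s_i}{\sqrt{y_iz_i\,y_{i-1}z_{i-1}}}\ge\sqrt{z_k}\,\Big(\frac1{s_i}-\frac1{s_{i-1}}\Big).$$
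Summing, and adding $\lambda_{k,0}a_0=\sqrt{z_k}$, gives at least $\sqrt{z_k}/s_k\ge1/\sqrt{z_k}$. \done

These three lemmas suffice for the reliability theorem. To apply it near capacity one also needs $g(x)$ to exceed $x$ until $x$ is close to $1$. For $\tau>1$ consider the leveled allocation
\begin{equation}\label{eq:level}
P_{(\ell)}\ \propto\ w_\ell=\max\{e^{-2\Capacity(\ell-1)/L},\,1-\nu+c\},\qquad c=\frac{4\sqrt{2\log\tau}}{\tau}.
\end{equation}

\head{Lemma 4:} Use the allocation (\ref{eq:level}), assume $c\le\nu$, and put $\Delta=c^2/(1-\nu)+2\Capacity/L$. If $\gamma\ge0$ and
\begin{equation}\label{eq:rate}
\alpha:=\frac{L\tau^2\,(1+\Delta/\nu)}{2\Capacity\,(n-m)}\ \le\ 1-\frac{\Delta+\nu\gamma}{1-\nu},
\end{equation}
then $g(x)\ge\min\{1,x+\gamma\}-2/(\nu\tau^2)$ for $0\le x\le1$.

\pf The number $S=(2\Capacity/L)\sum_\ell w_\ell$ is a left Riemann sum on $[0,2\Capacity]$ of the nonincreasing function $\max\{e^{-t},1-\nu+c\}$. This function exceeds $e^{-t}$ by at most $c$, and only on an interval of length at most $c/(1-\nu)$. Hence $\nu\le S\le\nu+\Delta$.

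Let $M(v)$ be the sum of the $\pi_{(\ell)}$ with $w_\ell<v$. It vanishes for $v\le1-\nu+c$. For larger $v$, the sections with $w_\ell\ge v$ contribute at least $1-v$ to $S$; this is trivial if $v>1$, and otherwise follows by comparison with $\int_0^{\log(1/v)}e^{-t}dt$. So $M(v)\le(S-1+v)/S$ there. With $\omega_0=1-\nu-\Delta$ and $\psi(s)=s\,1_{\{s>c\}}$, it follows that
$$\nu M(v)\le\psi(v-\omega_0)\qquad\text{for all }v.$$

Put $\omega=\omega_0+\nu(1-x-\gamma)_+\le1$. Since $1-\nu x\ge1-\nu$, condition (\ref{eq:rate}) gives $0<\alpha(1-\nu x)\le\omega$. As $\pi_{(\ell)}=2\Capacity w_\ell/(LS)$, we obtain $\mu_\ell(x)^2\ge\tau^2w_\ell/\omega$. Therefore, with $Z$ a standard normal variable,
$$\nu\big(1-g(x)\big)=\nu\sum_\ell\pi_{(\ell)}\,\PP\big(\mu_\ell(x)<\tau+Z\big)\le\E\,\psi\big(\omega(1+Z/\tau)^2-\omega_0\big).$$

Now pair $Z$ with $-Z$. For $s,t\ge0$,
$$\psi(s+t)+\psi(s-t)\le2s+t\,1_{\{t>c/2\}}.$$
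Indeed, if $t\le s$ each term on the left is at most its argument. If $t>s$ the second term vanishes, and so does the first unless $2t>c$. Take $s=\omega-\omega_0+\omega Z^2/\tau^2$ and $t=2\omega|Z|/\tau\le2|Z|/\tau$. The last expectation is then at most
$$\omega-\omega_0+\frac1{\tau^2}+\frac1\tau\,\E\big[|Z|\,1_{\{|Z|>c\tau/4\}}\big]\ \le\ \nu(1-x-\gamma)_++\frac2{\tau^2},$$
because the truncated mean equals $2\phi(c\tau/4)\le1/\tau$. \done

The reliability theorem holds for every power allocation. In it, $D(\cdot\|\cdot)$ denotes the relative entropy of Bernoulli distributions.

\head{Theorem 5:} Let $m<n$ and $f^*<f<B-1$, and put $p=f/(B-1)$ and $p^*=f^*/(B-1)$. Suppose that $0<q_k\le q_k^*\le g(x_{k-1})$ for $k=1,\ldots,m$. Then the decoder of Section II has a weighted fraction of mistakes less than $mf+1-q_m$, except with probability at most
\begin{equation}\label{eq:main}
\sum_{k=1}^m\Big[e^{-L_\pi D(q_k\|q_k^*)+\Capacity k}+e^{-L_\pi(B-1)D(p\|p^*)}\Big].
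\end{equation}

\pf Let $I_j$ be independent Bernoulli variables with means $p_j$. Let $T=\sum_j\alpha_jI_j$, where $0\le\alpha_j\le1/\Lambda$ and $\sum_j\alpha_j=1$, and write $\bar p=\E T$. Concavity of $s\mapsto s^{\Lambda\alpha_j}$ and then of the logarithm gives
$$\E\,e^{\theta\Lambda T}\le\prod_j(1-p_j+p_je^\theta)^{\Lambda\alpha_j}\le(1-\bar p+\bar pe^\theta)^\Lambda.$$
By Chernoff's argument, $e^{-\Lambda D(t\|t^*)}$ therefore bounds $\PP(T\le t)$ when $t\le t^*\le\bar p$, and bounds $\PP(T\ge t)$ when $t\ge t^*\ge\bar p$.

Let $j_\ell$ be the term sent in section $\ell$. For $k=1,\ldots,m$ consider the two events
\begin{equation}\label{eq:good}
\sum_{\ell=1}^L\pi_{(\ell)}\,1_{\{V_{k-1,j_\ell}+\mu_\ell(x_{k-1})\ge\tau\}}\ge q_k,
\qquad
\sum_{j\ \mathrm{not\ sent}}\pi_j\,1_{\{V_{k-1,j}\ge\tau\}}<f.
\end{equation}
If $V_{k-1}$ were $N(0,I)$, the first sum would have mean $g(x_{k-1})\ge q_k^*$. In the second sum the weights total $B-1$, and each indicator has mean $1-\Phi(\tau)\le\phi(\tau)/\tau\le p^*$. Apply Lemma 2 and the Bernoulli bound, with $\Lambda=L_\pi$ and $\Lambda=L_\pi(B-1)$ respectively. All the events (\ref{eq:good}) then hold except with probability at most (\ref{eq:main}).

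Assume that they hold. We show by induction that the first $k$ steps give correct detections of weight at least $q_k$ and false alarms of weight less than $kf$. Lemma 3 applies with index $k-1$, by the induction hypothesis or because $k=1$. With (\ref{eq:comb}) and $\kappa_i\ge\sqrt{n-m}$, it gives
$$\Zcal^{comb}_{k-1,j_\ell}\ge V_{k-1,j_\ell}+\mu_\ell(x_{k-1})\qquad\text{whenever }j_\ell\in J_{k-1}.$$
So every term counted in the first sum of (\ref{eq:good}) is accepted on step $k$ or was accepted earlier. For a remaining term that was not sent, $\Zcal^{comb}_{k-1,j}=V_{k-1,j}$, whence $\hat f_k<f$. This completes the induction, and $k=m$ gives the theorem. \done

\head{Corollary 6:} For each $\snr>0$ there is a constant $K$ with the following property. Suppose that
$$\frac1{\nu\log B}\le\delta\le\frac1K,\qquad L\ge\frac K{\delta^3},\qquad R\le\Capacity-K\Big(\delta+\frac{\log\log B}{\log B}\Big).$$
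Use the allocation (\ref{eq:level}) and the parameters
$$\tau^2=2\log(B/\delta^2),\qquad m=\lceil1/\delta\rceil,\qquad f=\delta^2,\qquad q_k=\min\{k\delta,1-2\delta\}.$$
Then the fraction of wrongly decoded sections is less than $4(1+\snr)\delta$, except with probability at most $e^{-L\delta^2/K}$.

\pf Write $\zeta=\delta+\log\log B/\log B$. Implied constants depend only on $\snr$. Since $\log B\ge1/\delta\ge K$ and $n\ge(L\log B)/\Capacity$, a large $K$ ensures $\tau\ge3$, $c\le\nu$ and $m\le n/2$. Also $\tau^2/(2\log B)=1+O(\zeta)$, $\Delta=O(\zeta)$ and $m/n=O(\zeta)$. Thus $\alpha\le(R/\Capacity)(1+O(\zeta))$, and (\ref{eq:rate}) holds with $\gamma=4\delta$ when $K$ is large. Lemma 4 gives
$$g(x)\ge\min\{1,x+4\delta\}-\delta.$$

With $q_0=0$ we have $x_k\ge q_k-kf\ge q_k-\delta$ for $k<m$. Hence $g(x_{k-1})\ge\min\{1-\delta,q_{k-1}+2\delta\}\ge q_k+\delta$. Take $q_k^*=q_k+\delta$, so that $D(q_k\|q_k^*)\ge2\delta^2$ by Pinsker's inequality. Next, $f^*=f/(\tau\sqrt{2\pi})\le e^{-2}f$, so
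$$(B-1)D(p\|p^*)\ge f\log(f/f^*)-f\ge\delta^2.$$

All $w_\ell$ lie in $[1-\nu,1]$, so $L_\pi\ge(1-\nu)L$ and $\pi_{(\ell)}\ge(1-\nu)/L$. The bound (\ref{eq:main}) is therefore at most $2m\,e^{\Capacity m-(1-\nu)L\delta^2}$. Since $m\le2L\delta^2/K$, this is at most $e^{-L\delta^2/K}$ for large $K$. Outside the exceptional event the weighted fraction of mistakes is less than $m\delta^2+2\delta\le4\delta$. The fraction of wrong sections is then less than $4\delta/(1-\nu)=4(1+\snr)\delta$. \done

The choice $\delta=1/(\nu\log B)$ gives the conclusion in the abstract. For $L\le B$, an outer Reed--Solomon code \cite{MS} of length $L$, alphabet size $B$ and rate $1-O(\delta)$ corrects the remaining mistakes, as in \cite{BJ}. The same expression then bounds the block error probability. For any fixed overall rate below $\Capacity$, take $\delta$ to be a small constant and $L=B$ large. The block error probability is then exponentially small in $L$, which is of order $n/\log n$.

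\head{Comparison with the Printed Bound:} In \cite[Theorem 3]{BJ} our $q_k$ is written $q_{1,k}$ and the threshold is written $\tau=\sqrt{2\log B}+a$. The quantities $x_k$ and $f^*$ and the mistake bound are the same as here. The update function there is $g$ with $\mu_\ell(x)$ replaced by $\sqrt{n\nu\pi_{(\ell)}/(1-\nu x)}-h$, or a lower bound for that function. Because $\sqrt n-\sqrt{n-m}\le m/\sqrt n$, it does not exceed our $g$ when
$$h\ge h_0=m\sqrt{\snr/(nL_\pi)}.$$
Every sequence of targets allowed there is then allowed in Theorem 5, with the same $q_k^*$. The probability bound there is (\ref{eq:main}) plus $\sum_ke^{-(n-k+1)D_{\epsilon_k}}$, where $D_t=-\log(1-t)-t$, $\epsilon_k=(n\epsilon-k+1)/(n-k+1)$ and $\epsilon=1-(1-h/\sqrt{2\log B})^2$.

For $h<h_0$ that bound is vacuous, provided $m\ge2$ and $L_\pi\ge4m^2\snr/\log B$. In that case $-1/(n-1)\le\epsilon_2\le\epsilon_1\le1/\sqrt{2n}$. Since $D_t\le t^2$ for $|t|\le1/2$, the first two added terms are each at least $e^{-1/2}$, and their sum exceeds $1$.

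\head{Why Fixed Weights Need Repair:} In \cite{BJ} the second step gives its new statistic a squared weight of at most $\nu q_1$, and each later step mixes the preceding combination with the newest statistic. Consider two groups of sections, each of weight $1/2$. Let $L=B\to\infty$ with $a,h>0$ fixed, and let $n\nu\pi_{(\ell)}/(2\log B)$ tend to $c_1>1$ in the first group and to $c_2\in(1-\nu/2,1)$ in the second. Pick $x^*<1/2$ with $1-\nu x^*<c_2$. Either version of the update function is at least $1/2-o(1)$ everywhere and tends to $1$ at $x^*$. So for small fixed $\delta$ and $f$, the targets $q_1=\delta$, $q_2\in(x^*,1/2)$ and $q_3=1-\delta$ are allowed, with a probability bound tending to $0$.

Lemmas 1 and 2 also hold for fixed weights, and they give the following limits in probability. Step 1 finds all but $o(1)$ of the first group and only $o(1)$ of the second. On step 2 the shift (\ref{eq:comb}) in the second group is at most $(1+\sqrt{\delta\,\snr}+o(1))\sqrt{2c_2\log B}$. For small $\delta$ this falls short of $\tau$ by a multiple of $\sqrt{\log B}$. Hence $\hat q_2\to0$ and $a_2\to0$, and the shift on step 3 obeys the same bound. Half of the weight is missed. The weights of Section II avoid this by drawing on the surplus of an early step when a later step needs it.

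\end{document}
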